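# Hierarchical Information Sharing Beyond a Single Stage: Extensive-Form Games of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peralez, Delage, Buffet and Dibangoye (2024) proved that, under hierarchical information sharing, one stage of a Dec-POMDP can be solved as a perfect-information extensive-form game. We extend their theorem to any number of stages and determine what the extension costs. The idea is to choose decision rules out of chronological order. Consider $n$ players, each with action set $U$ and $q$ new observations per stage, and a horizon $\ell$. Stage-by-stage planning faces $|U|^{q^{(n-1)(\ell-2)}}$ alternatives. We find an optimal joint policy in time $|U|^{O(q^w)}$, up to a singly exponential factor, where $w\le n(\ell-1)/4$. The top exponent is thus divided by two for two players, and by almost four for large teams. We prove unconditionally that every backward induction needs $|U|^{q^w}$ operations. Under complexity assumptions, the exponent $w$ is optimal for all algorithms. The upper bound and the unconditional lower bound extend to every sharing network with delays, with an explicit $w$.

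---

A decentralized partially observable Markov decision process (Dec-POMDP) models a team whose members share a reward but act on different data. Finite-horizon planning is NEXP-complete (Bernstein et al., 2002), and already a single stage is NP-hard (Tsitsiklis and Athans, 1985). The standard exact methods let a central planner choose decision rules one stage after another (Nayyar et al., 2013; Dibangoye et al., 2016).

Hierarchical information sharing (HIS), in which each player knows everything the player below it knows, makes one such stage easy. Building on the two-player work of Xie et al. (2020), Peralez et al. (2024, Theorem 2.2) solve a single-stage subgame by backward induction in linear time. Later work keeps the order of play. Peralez et al. (2025) split each stage into one move per player. Carminati et al. (2026) give essentially optimal parameterized representations of general team games, built forward along the game tree. Liu and Zhang (2023) and Liu et al. (2026) use nested information to make one step tractable, and obtain near-optimal policies under further assumptions on observations and beliefs.

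Our main contribution is a multi-stage version of the theorem of Peralez et al., with a matching lower bound. For the subgame covering stages $\tau,\dots,T$ under HIS, let $L$ be the size of its payoff table, which is singly exponential, and let

$$w=\max_{1\le i\le n,\ \tau\le t\le T}\ \min\{\,i(T-t),\ (n-i)t\,\}. \tag{1}$$

We solve the subgame in at most $2L\,|U|^{8(q^w-1)}$ operations (Theorem 3.2). When $w\ge1$, no backward induction uses fewer than $|U|^{q^w}$ (Theorem 4.1). The earlier theorem is the case $\tau=T$, where $w=0$. The case $\tau=0$, $T=\ell-1$ solves the whole Dec-POMDP exactly. We also remove the HIS assumption (Theorem 2.4). This covers trees and delays, two directions that Peralez et al. left open.

Several ingredients are known. The static form of a dynamic team is due to Witsenhausen (1988). Nayyar and Teneketzis (2019) condition on what all remaining decision makers know. Dave and Malikopoulos (2019) do so within a stage, in the network model we use. Our recursion is a form of variable elimination, which Oliehoek et al. (2012) apply to cooperative Bayesian games, and it resembles dependency elimination for quantified formulas (Wimmer et al., 2017). To our knowledge, the order of moves across stages, the exponent (1) and the proofs of its optimality are new.

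## 1. Background

This section sets up the model and the subgames to be solved.

**Notations.** Write $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. For $z\in Z^V$ and $K\subseteq V$, the restriction of $z$ to $K$ is $z_K$. For a function $f$ on $Z^K$ and $c\in Z^C$, the function $f|_c$ on $Z^{K\setminus C}$ is obtained by fixing the coordinates in $K\cap C$ according to $c$. A function of no coordinates is identified with its value.

### 1.1. Multi-Player Formulation

A Dec-POMDP $M$ has $n\ge2$ players, a finite set $X$ of hidden states, an initial distribution $s_0$, a discount $\gamma$, and stages $0,\dots,\ell-1$. At stage $t$, each player $i$ chooses $u^i_t\in U$ and the team earns $r(x_t,u_t)$. The next state and the new observations $z^i_{t+1}\in Z$ are then drawn from $p(x_{t+1},z_{t+1}\mid x_t,u_t)$. We assume $|U|\ge2$ and $q=|Z|\ge2$. Alphabets of unequal sizes can be padded.

A *network* is a directed graph on the players with a nonnegative integer delay on each arc. Let $d(j,i)$ be the least total delay from $j$ to $i$, with $d(i,i)=0$ and $d(j,i)=\infty$ if there is no path. At stage $t$, player $i$ knows the records $(u^j_{s-1},z^j_s)$ indexed by

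$$K_{i,t}=\{(j,s): 1\le s\le t-d(j,i)\}.$$

HIS is the path $1\to2\to\dots\to n$ with zero delays, so that $K_{i,t}=[i]\times[t]$. Peralez et al. include the subordinate's record in a player's observation. Our $z^i_t$ is only the new part.

Because the payoff is common, deterministic policies suffice.

**Lemma 1.1.** *Under a deterministic joint policy, $u^i_t$ is a function of $z_{K_{i,t}}$.*

*Proof.* If $(j,s)\in K_{i,t}$, the triangle inequality gives $K_{j,s-1}\subseteq K_{i,t}$. By induction on $t$, every action known to player $i$ at stage $t$ is a function of $z_{K_{i,t}}$. Hence so is $u^i_t$. ∎

### 1.2. Multi-Stage Subgames

Fix $0\le\tau\le T\le\ell-1$. Let $s_\tau$ be an occupancy state, that is, the law of $(x_\tau,z_{1:\tau})$ under fixed earlier decision rules, possibly conditioned on public observations. Let $\beta(x,o,u)$ be any function of the state, joint history and joint action at stage $T$. The subgame $G_{\tau:T}$ asks for decision rules at stages $\tau,\dots,T$ that maximize the expectation of

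$$R=\sum_{t=\tau}^{T-1}\gamma^{t-\tau}r(x_t,u_t)+\gamma^{T-\tau}\beta(x_T,o_T,u_T).$$

For $\tau=T$ this is the single-stage subgame of Peralez et al. For $\tau=0$, $T=\ell-1$ and $\beta=r$, it is $M$.

Call the elements of $P=[n]\times\{\tau,\dots,T\}$ *decision points*. By Lemma 1.1, a solution is a family $a$ of rules $a_k:Z^{K_k}\to U$, one for each $k\in P$. Write $a(z)=(a_k(z_{K_k}))_{k\in P}$. Let $V=[n]\times[T]$, and let $\Omega\subseteq Z^V$ consist of the sequences whose first $\tau$ stages have positive probability under $s_\tau$. Put $L=|\Omega|\,|U|^{|P|}$.

**Lemma 1.2 (static form).** *There is a table $F:\Omega\times U^P\to\mathbb R$, computable in $O(\ell|X|^2L)$ operations, such that the value of every $a$ is*

$$J(a)=\sum_{z\in\Omega}F(z,a(z)).$$

*Conversely, every real table on $Z^V\times U^P$ arises from a Dec-POMDP, with $\beta=r$.*

*Proof.* Take

$$F(z,u)=\sum_{x_\tau,\dots,x_T}s_\tau(x_\tau,z_{1:\tau})\Big(\prod_{t=\tau}^{T-1}p(x_{t+1},z_{t+1}\mid x_t,u_t)\Big)R.$$

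Substituting $u=a(z)$ and summing over $z$ gives the expectation of $R$. One forward pass over the hidden states computes each entry.

For the converse, let the observations be independent and uniform, and let the hidden state store the joint history. Set $\gamma=1$, and pay only at stage $T$, the amount $q^{|V|}F(z,u)$. ∎

### 1.3. Limitations of Stage-by-Stage Planning

Under HIS, a single-stage subgame is easy once the continuation $\beta$ is given. The difficulty is the number of subgames. Suppose every observation sequence is possible. For each public history, player $n$ has $q^{(n-1)(\ell-2)}$ private histories at stage $\ell-2$. Its decision rules therefore lead to

$$|U|^{\,q^{(n-1)(\ell-2)}} \tag{2}$$

different occupancy states. The error bound of Peralez et al. (2024, Theorem 3.1) vanishes only when all of them are sampled. This raises the question we answer.

> *What is the least work that backward induction needs to solve $G_{\tau:T}$, and in particular $M$, if the planner may choose the decision rules in any order?*

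## 2. Information Sharing Across Stages

This section turns $G_{\tau:T}$ into a perfect-information game. The network is arbitrary.

### 2.1. From Multi-Stage to Extensive-Form Games

Number the decision points $1,\dots,m$ in any order, not necessarily chronological. Set

$$C_k=K_k\cap K_{k+1}\cap\dots\cap K_m,\qquad C_{m+1}=V,\qquad \Omega_k=\{z_{C_k}:z\in\Omega\}.$$

Then $C_1\subseteq\dots\subseteq C_{m+1}$, and $C_k\subseteq K_k$ for $k\le m$.

**Definition 2.1.** Fix a positive distribution $\mu$ on $\Omega$. In the game $\bar G_{\tau:T}$, chance draws $z\sim\mu$ progressively. In round $k$ it extends the coordinates drawn so far to $z_{C_k}$. The planner sees them and picks a *prescription* $\phi_k:Z^{K_k\setminus C_k}\to U$. After round $m$, chance completes $z$. The payoff is $F(z,u)/\mu(z)$, where $u_k=\phi_k(z_{K_k\setminus C_k})$. The *load* of the order is

$$e=\max_{k\le m}\ \sum_{j\le k}\big(q^{|K_j\setminus C_k|}-1\big).$$

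For one stage under HIS, with the players in their natural order, $C_k=K_k$. Prescriptions are then single actions and $e=0$. With $\mu$ the marginal of $s_\tau$, this is the game of Peralez et al.

### 2.2. Optimally Solving $G_{\tau:T}$ As $\bar G_{\tau:T}$

As chance reveals coordinates, most entries of the earlier prescriptions become irrelevant. We keep only the remaining entries, which merges many nodes.

**Theorem 2.2.** *The games $\bar G_{\tau:T}$ and $G_{\tau:T}$ have the same value, and every optimal pure strategy of the former yields optimal rules for the latter. For $c\in\Omega_k$ and functions $\phi_j:Z^{K_j\setminus C_k}\to U$, $j\le k$, define*

$$Q_k(c,\phi_{1:k})=\sum_{c'\in\Omega_{k+1}:\ c'_{C_k}=c}W_{k+1}(c',\phi_{1:k}|_{c'}),\qquad W_k(c,\phi_{1:k-1})=\max_{\phi_k}Q_k(c,\phi_{1:k}),$$

*with $W_{m+1}=F$. The value is $\sum_{c\in\Omega_1}W_1(c)$. Optimal rules are obtained, for $k=1,\dots,m$ and $c\in\Omega_k$, from*

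$$a^*_k|_c\in\arg\max_{\phi_k}Q_k(c,a^*_{1:k-1}|_c,\phi_k).$$

*The computation takes at most $2L|U|^e$ additions and comparisons.*

*Proof.* Fix a pure strategy of the planner. Since the sets $C_k$ increase, induction on $k$ shows that the $k$-th prescription played is a function of $z_{C_k}$. Since $C_k\subseteq K_k$, the action $u_k$ is a function $a_k$ of $z_{K_k}$, and the expected payoff is $J(a)$. Conversely, the planner obtains $J(a)$ by playing $a_k|_c$ after seeing $c$. This proves the first statement.

Next we show, by downward induction on $k$, that for all $a_{1:k-1}$,

$$\max_{a_{k:m}}J(a)=\sum_{c\in\Omega_k}W_k(c,a_{1:k-1}|_c). \tag{3}$$

For $k=m+1$ this is Lemma 1.2. Assume (3) for $k+1$. Grouping the elements of $\Omega_{k+1}$ by their restriction to $C_k$ gives

$$\max_{a_{k:m}}J(a)=\max_{a_k}\sum_{c\in\Omega_k}Q_k(c,a_{1:k-1}|_c,a_k|_c).$$

Because $C_k\subseteq K_k$, the functions $a_k|_c$ for different $c$ use disjoint entries of $a_k$. They can be chosen independently, so the maximum passes inside the sum. This proves (3) and shows that the greedy rules attain it at every step.

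In round $k$ there are at most $|U|^{k+e}$ tuples $\phi_{1:k}$. Each accounts for $|\Omega_{k+1}|-|\Omega_k|$ additions and at most $|\Omega_k|$ comparisons. Including the final sum, the total is at most $|\Omega|\sum_{k=0}^m|U|^{k+e}\le2L|U|^e$. ∎

### 2.3. The Width of a Subgame

It remains to find an order of small load. For $S\subseteq P$, write $K_S=\bigcap_{k\in S}K_k$.

**Definition 2.3.** The *width* of $G_{\tau:T}$ is

$$w=\max_{\emptyset\ne S\subseteq P}\ \min_{k\in S}\ |K_k\setminus K_S|.$$

The width depends only on the network, $\tau$ and $T$. Let $\kappa=q/(q-1)\le2$. We will use the geometric bound

$$\sum_{b=1}^{B}(\theta^b-1)\le\kappa(\theta^B-1)\qquad(\theta\ge q,\ B\ge0). \tag{4}$$

**Theorem 2.4.** *On any network, order the decision points so that $|K_1|\le\dots\le|K_m|$. Then $w=\max_k|K_k\setminus C_k|$ and $e\le2n(q^w-1)$. Hence $G_{\tau:T}$ is solved from its table in at most $2L|U|^{2n(q^w-1)}$ operations.*

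*Proof.* For $S=\{k,\dots,m\}$, the minimum in Definition 2.3 is attained at $k$. Thus $|K_k\setminus C_k|\le w$. Conversely, if $k$ is the first element of any $S$, then $C_k\subseteq K_S$, so $|K_k\setminus K_S|\le|K_k\setminus C_k|$. This proves the formula for $w$.

Fix $k$. For $j\le k$ we have $|K_j\setminus C_k|\le|K_j\setminus C_j|\le w$. Moreover, $C_k$ contains an initial segment of each player's observations. Suppose that $t<T$ and that $K_{i,t}\setminus C_k$ contains an observation of player $i'$. The next observation of $i'$ to reach player $i$ lies in $K_{i,t+1}\setminus K_{i,t}$, and it is also outside $C_k$. So, for each player $i$, the positive values of $|K_{i,t}\setminus C_k|$ are distinct. By (4), each player contributes at most $2(q^w-1)$ to the load. ∎

The next proposition evaluates the width of one stage for delays and for trees.

**Proposition 2.5 (Proof in Appendix A).** *Let $\tau=T\ge1$.*

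1. *We have $w=0$ if and only if the players can be numbered so that $d(i,i+1)=0$ for all $i<n$.*
2. *If every two players are joined by a path in at least one direction, then $w\le nD$, where $D$ is the largest finite distance. For a hierarchy with delay $\delta$ on each link and $T\ge(n-1)\delta$, we have $w=\delta\lfloor n^2/4\rfloor$.*
3. *Otherwise $w\ge T$. This includes every oriented tree that is not a directed path.*

For a fixed delayed hierarchy and fixed alphabets, a single-stage subgame thus still takes time linear in the number of histories.

## 3. Optimally Solving $M$ Under HIS

This section computes the width under HIS and gives an order whose load has no factor $n$.

**Lemma 3.1.** *Under HIS, the width is given by (1). Let $\bar w=\lfloor n^2/4\rfloor\,T/n$. If $\tau=0$, then $\bar w-n<w\le\bar w$, and $w=\bar w$ when $n$ divides $T$.*

*Proof.* Let $i$ be the lowest player and $t$ the earliest stage occurring in $S$. Then $K_S=[i]\times[t]$. A point of $S$ belonging to player $i$ sees at most $i(T-t)$ coordinates outside $K_S$. A point at stage $t$ sees at most $(n-i)t$. The set $S=\{(i,T),(n,t)\}$ attains both bounds, which proves (1).

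A weighted average of the two terms is

$$\frac{n-i}{n}\cdot i(T-t)+\frac in\cdot(n-i)t=\frac{i(n-i)}{n}\,T\le\bar w. \tag{5}$$

Hence $w\le\bar w$. Taking $i=\lfloor n/2\rfloor$ and $t=\lfloor iT/n\rfloor$ gives the other claims. ∎

The *peeling order* repeatedly removes the lowest player or the earliest stage, whichever is cheaper. The points not yet listed always form a rectangle $\{(j,s)\in P:j\ge i,\ s\ge t\}$, whose corner $(i,t)$ starts at $(1,\tau)$. Until the rectangle is empty:

- If $i(T-t)\le(n-i)t$, list the *row* $(i,t),\dots,(i,T)$ and increase $i$ by one.
- Otherwise, list the *column* $(i,t),\dots,(n,t)$ and increase $t$ by one.

With two players and $\tau=0$, the planner works stage by stage for the first half of the horizon. It then fixes all remaining rules of player 1, and finally those of player 2.

**Theorem 3.2.** *Under HIS, the peeling order has load $e\le2\kappa^2(q^w-1)\le8(q^w-1)$. Hence $G_{\tau:T}$ is solved from its table in at most*

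$$2L\,|U|^{8(q^w-1)}$$

*operations. If $\tau=0$ and $T$ is a positive multiple of $n$, then also $e\le(1+10/q)\,q^w$.*

*Proof.* Applying (4) twice gives, for integers $A,B\ge0$,

$$\sum_{j=1}^{A}\sum_{b=1}^{B}(q^{jb}-1)\le\kappa^2(q^{AB}-1). \tag{6}$$

Let point $k$ be listed while the corner is $(i,t)$. Points $k,\dots,m$ lie in the current rectangle, so $C_k\supseteq[i]\times[t]$. We bound the contributions of rows and columns to the load separately.

*Rows.* A point $(j,s)$ listed so far in a row has $j\le i$. Therefore $|K_{j,s}\setminus C_k|\le j\max(s-t,0)$. Suppose the latest row was started at corner $(i_1,t_1)$. Then $t_1\le t$, and the peeling rule with (1) gives

$$i_1(T-t)\le i_1(T-t_1)\le w.$$

By (6) with $A=i_1$ and $B=T-t$, rows contribute at most $\kappa^2(q^w-1)$.

*Columns.* A point $(j,s)$ listed so far in a column has $s\le t$. Therefore $|K_{j,s}\setminus C_k|\le s\max(j-i,0)$. Suppose the latest column was started at corner $(i_2,t_2)$. Then $i_2\le i$, and

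$$(n-i)t_2\le(n-i_2)t_2\le w.$$

By (6) with $A=n-i$ and $B=t_2$, columns contribute at most $\kappa^2(q^w-1)$.

If no row or no column has been started, its contribution is zero. Adding the two bounds and applying Theorem 2.2 proves the first part.

For the last part, $w=\bar w\ge1$. A column is started only when $(n-i_2)t_2<i_2(T-t_2)$. If $i_2<n$, then (5) gives $(n-i_2)t_2<w$. If $i_2=n$, this holds trivially. Columns thus contribute at most $\kappa^2q^{w-1}$, and

$$e\le\frac{q(q+1)}{(q-1)^2}\,q^w\le\Big(1+\frac{10}q\Big)q^w.$$

The last inequality is equivalent to $(7q-5)(q-2)\ge0$. ∎

For $M$ itself, $L\le(q|U|)^{n\ell}$ and $w\le n(\ell-1)/4$. An optimal joint policy is therefore found in

$$O\Big((q|U|)^{n\ell}\big(\ell|X|^2+|U|^{8q^w}\big)\Big)$$

operations. The table compares the exponents of $q$.

| Players | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Stage by stage, from (2) | $\ell-2$ | $2(\ell-2)$ | $3(\ell-2)$ | $7(\ell-2)$ |
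| Theorem 3.2, at most | $(\ell-1)/2$ | $2(\ell-1)/3$ | $\ell-1$ | $2(\ell-1)$ |

Formula (1) also gives $w\le(n-1)(T-\tau)$. For fixed $n$ and alphabets, a subgame spanning a fixed number of stages thus takes time linear in the number of histories, however late it starts.

## 4. Lower Bounds

This section shows that the exponent $w$ cannot be lowered.

A *Bellman circuit* is a straight-line program whose inputs are the entries $F(z,u)$ and real constants. Each operation forms $\max(f,g)$ or $\lambda f+\lambda'g$ from earlier quantities, with constants $\lambda,\lambda'>0$. The recursion of Theorem 2.2 is a Bellman circuit. So is backward induction on any finite game between a planner and chance, with nodes merged in any way, provided its structure does not depend on $F$ and its payoffs are fixed nonnegative combinations of entries of $F$.

**Theorem 4.1 (Proof in Appendix B).** *Fix any network, any $\tau\le T$ with $w\ge1$, and any alphabets. A Bellman circuit that outputs $\max_aJ(a)$ for all real tables on $Z^V\times U^P$ has at least $|U|^{q^w}$ operations.*

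Up to the factor $2L$, Theorems 3.2 and 4.1 place the optimal cost under HIS between $|U|^{q^w}$ and $|U|^{8q^w}$. For $M$ with $n$ dividing $\ell-1$, even the leading constants in the exponent agree as $q$ grows.

Theorem 4.1 does not cover methods such as branch and bound. For arbitrary algorithms we give two conditional bounds. The second applies to models of polynomial size.

**Theorem 4.2 (Proof in Appendix C).** *Fix $n,q\ge2$. Consider computing the optimal value of $M$ under HIS as $\ell$ grows, with $w$ the width for $\tau=0$ and $T=\ell-1$.*

1. *Under the exponential time hypothesis (ETH), no algorithm runs in time $2^{o(q^w)}\,\mathrm{poly}(|X|)$, even for $|U|=3$.*
2. *Let $0<\epsilon<1$. If an algorithm runs in time $2^{O(q^{(1-\epsilon)w})}$ on models of description length polynomial in $\ell$, then*

$$\mathrm{NTIME}(q^N)\subseteq\mathrm{DTIME}\big(2^{q^{(1-\epsilon/2)N}}\big).$$

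The inclusion in part 2 would simulate $t=q^N$ nondeterministic steps in deterministic time $2^{t^{1-\epsilon/2}}$. We know of no such simulation. Its impossibility is an assumption, and a less standard one than ETH.

## 5. Discussion

The single-stage theorem for HIS is the width-zero case of a general result: the cost of backward induction is governed by $|U|^{q^w}$. Under HIS, stage-by-stage planning overshoots the best top exponent by a factor between two and four for long horizons.

The results also show how far the hierarchy can be relaxed. Fixed delays cost only a constant factor in a single-stage subgame. Branching is much worse. By Proposition 2.5 and Theorem 4.1, stage $T$ on a tree other than a directed path needs at least $|U|^{q^T}$ operations. By the construction in Lemma 1.2, this holds even with independent observations. Efficient backward induction on trees therefore needs further structure, such as factored payoffs.

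Our bounds concern exact solutions in the worst case. The algorithm remains doubly exponential in time and memory, and we have not compared it experimentally with point-based methods. The constant in front of $q^w$ remains open in general. It lies between $1$ and $8$ under HIS, and between $1$ and $2n$ on arbitrary networks.

## Appendix A. Proof of Proposition 2.5

There is one decision point per player, so we write $K_i$ for $K_{i,T}$.

**Statement 1.** If $w=0$, then Definition 2.3 applied to pairs shows that the sets $K_i$ form a chain. Conversely, a chain has width zero. Finally, $K_i\subseteq K_j$ holds exactly when $d(i,j)=0$. One direction follows from $(i,T)\in K_i$, and the other from the triangle inequality.

**Statement 2.** Reachability is a total preorder, so every $S$ contains a player $i$ who reaches all of $S$. Let $(j,s)\in K_i$ with $s\le T-D$. Then $j$ reaches every player of $S$ with delay at most $D$, so $(j,s)\in K_S$. Hence $|K_i\setminus K_S|\le nD$.

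In the delayed hierarchy, $K_i$ contains $T-(i-j)\delta$ observations of each player $j\le i$. Thus $|K_i|$ is nondecreasing in $i$. If $i$ and $i'$ are the lowest and highest players of $S$, the minimum in Definition 2.3 is attained at $i$ and equals $i(i'-i)\delta$. Its largest value is $\delta\lfloor n^2/4\rfloor$.

**Statement 3.** Take for $S$ two players with no path between them in either direction. Each has $T$ observations of its own that the other does not see. If an oriented tree has no such pair, reachability orders its vertices linearly, and the tree is a directed path. ∎

## Appendix B. Proof of Theorem 4.1

We follow the decomposition method of Jerrum and Snir (1982). Korhonen (2021) relates such circuit bounds to graph separators, and Hertrich and Stargalla (2026) treat circuits with scalar multiplication. The step specific to our setting is Lemma B.1.

Let $S$ attain the width. Fix the coordinates in $K_S$ arbitrarily, and let $\Omega'\subseteq Z^V$ be the resulting set of sequences. Each remaining coordinate is unseen by some point of $S$. We can therefore partition $V\setminus K_S$ into nonempty sets $V_1,\dots,V_h$, attached to distinct points of $S$ renamed $1,\dots,h$, with $V_j\cap K_j=\emptyset$. Since $w\ge1$, we have $h\ge2$ and $|\Omega'|\ge4$.

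A *view* is a pair $(k,z_{K_k})$ with $k\in P$ and $z\in\Omega'$. A set $A\subseteq\Omega'$ *splits* a view if that view arises both from a sequence in $A$ and from one in $\Omega'\setminus A$.

### B.1. Balanced Sets Split Many Views

We use the following theorem of Bollobás and Leader (1991). *If $A\subseteq[N]^h$ and $N^h/4\le|A|\le3N^h/4$, then at least $N^{h-1}$ edges of the grid graph join $A$ to its complement.*

**Lemma B.1.** *If $1/4\le|A|/|\Omega'|\le3/4$, then $A$ splits at least $q^w$ views.*

*Proof.* Identify $\Omega'$ with $\prod_{j}Z^{V_j}$. A *$j$-line* is obtained by fixing all factors except the $j$-th. Call a line *mixed* if it meets both $A$ and its complement. Let $\pi_j$ be the fraction of $j$-lines that are mixed.

Point $j$ has the same view along a $j$-line, so the view of a mixed line is split. The view of $j$ at a uniform sequence is uniform over $q^{|K_j\setminus K_S|}\ge q^w$ values. Hence at least $\pi_jq^w$ views of $j$ are split. It suffices to prove $\sum_j\pi_j\ge1$.

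Replacing every element of one factor by the same number of copies changes neither the density of $A$ nor any $\pi_j$. So we may assume $\Omega'=[N]^h$.

Now compress $A$ in a direction $i$, as in Bourgain et al. (1992): on each $i$-line, replace $A$ by an initial segment of the same size. This preserves $|A|$ and $\pi_i$. For $j\ne i$, consider an $(i,j)$-plane whose $i$-lines contain $n_1,\dots,n_N$ elements of $A$. Before compression, at least $\max_b n_b$ of its $j$-lines meet $A$, and at most $\min_b n_b$ lie inside $A$. After compression both bounds are equalities. So $\pi_j$ does not increase.

A compression that changes $A$ lowers the sum of the coordinates of its elements. Repeated compression therefore ends with a set that meets every line in an initial segment. Each mixed line then contains exactly one grid edge leaving $A$. The number of such edges is $N^{h-1}\sum_j\pi_j$, and the theorem of Bollobás and Leader gives $\sum_j\pi_j\ge1$. ∎

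### B.2. Counting Operations

Replace by $0$ all inputs $F(z,u)$ with $z\notin\Omega'$. A *policy* $a$ now assigns an action to every view. Let $\chi_a(z,u)$ be $1$ if $u=a(z)$ and $0$ otherwise, for $z\in\Omega'$ and $u\in U^P$. The circuit computes $\max_a\chi_a\cdot F$.

Let $H$ be the convex hull of the vectors $\chi_a$. Every $\eta\in H$ has two properties:

- (i) $\eta(z,\cdot)$ is a probability distribution for each $z$.
- (ii) The law of $u_k$ under $\eta(z,\cdot)$ depends only on $z_{K_k}$.

**Step 1: vectors produced by the circuit.** Attach to each node $g$ a finite set $\mathcal L(g)$ of nonnegative vectors. A variable has its unit vector, and a constant has the zero vector. A maximum has the union of the sets of its arguments. A node $\lambda f+\lambda'g$ has all vectors $\lambda\xi+\lambda'\xi'$ with $\xi\in\mathcal L(f)$ and $\xi'\in\mathcal L(g)$.

By induction, $g$ computes $\max_{\xi\in\mathcal L(g)}(\xi\cdot F+c_\xi)$ for some constants $c_\xi$. Replace $F$ by $tF$, divide by $t$, and let $t\to\infty$. This gives $\max_{\xi\in\mathcal L(\mathrm{out})}\xi\cdot F=\max_a\chi_a\cdot F$ for all $F$. So $\mathcal L(\mathrm{out})$ has convex hull $H$. Each $\chi_a$ is a $0/1$ vector, hence an extreme point of $H$, and so belongs to $\mathcal L(\mathrm{out})$.

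**Step 2: assigning a node to each policy.** Let the *support* of $\xi$ be the set of $z$ with $\xi(z,\cdot)\ne0$. Start at the output with the vector $\chi_a$ and walk towards the inputs. At a maximum, move to an argument whose set contains the current vector. At a weighted sum, write the vector as $\lambda\xi+\lambda'\xi'$ and follow the summand with the larger support.

Each step keeps at least half of the support, and an input has support of size at most one. Stop when the support first has size at most $2|\Omega'|/3$. Its size then exceeds $|\Omega'|/3>1$, so the current node $g_a$ is an operation. Let $\xi_a$ be the current vector. The weights and summands passed along the walk give $\lambda_a>0$ and $\rho_a\ge0$ such that

$$\chi_a=\lambda_a\xi_a+\rho_a,\qquad \lambda_a\xi+\rho_a\in\mathcal L(\mathrm{out})\subseteq H\quad\text{for all }\xi\in\mathcal L(g_a).$$

**Step 3: one node serves few policies.** Let $A$ be the support of $\xi_a$, and suppose $g_{a'}=g_a$. Then $\eta=\lambda_a\xi_{a'}+\rho_a$ lies in $H$. Property (i), applied to $\eta$ and to $\chi_a$, shows that $\xi_{a'}$ and $\xi_a$ have the same total mass at each $z$. So $\xi_{a'}$ also has support $A$.

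Take a view $(k,y)$ split by $A$, arising from $z\in A$ and from $z'\notin A$. At $z'$ we have $\eta(z',\cdot)=\chi_a(z',\cdot)$, so $u_k=a_k(y)$ with probability one. At $z$, the vector $\xi_{a'}$ is nonzero and bounded by $\chi_{a'}/\lambda_{a'}$. So $\eta(z,\cdot)$ gives positive probability to $u_k=a'_k(y)$. By (ii), $a'_k(y)=a_k(y)$.

By Lemma B.1, all policies assigned to $g_a$ agree with $a$ on a fixed set of at least $q^w$ views. They form at most a fraction $|U|^{-q^w}$ of all policies. Every policy is assigned to some operation, so there are at least $|U|^{q^w}$ operations. ∎

## Appendix C. Proof of Theorem 4.2

As in Bernstein et al. (2002), both reductions question two players separately and check their answers for consistency. Under HIS this is possible because player $n$ can be made to answer before a lower player receives its question.

**Statement 1.** Under ETH, 3-colourability of graphs with $N$ vertices cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001). Given such a graph, take the least $T$ with $q^w\ge N$. By Lemma 3.1, $q^w=O(N)$ and $T=O(\log N)$.

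Let $(i,t)$ attain the maximum in (1). Each of the points $(n,t)$ and $(i,T)$ sees at least $w$ coordinates that the other does not. Using a fixed surjection from $Z^w$ onto the vertices, read a vertex $y$ from $w$ such coordinates of the first point. Read a vertex $y'$ likewise for the second.

Interpret the actions at these two points as colours. Let $F=-1$ if $y=y'$ and the colours differ, or if $yy'$ is an edge and the colours agree. Let $F=0$ otherwise. The optimal value is $0$ exactly when the graph is 3-colourable. Lemma 1.2 realizes $F$ by a Dec-POMDP with $O((3q)^{n\ell})=N^{O(1)}$ states, built in polynomial time. The claimed algorithm would thus contradict ETH.

**Statement 2.** Fix a nondeterministic multitape machine running in time $O(q^N)$, and an input of length $N$. Choose $k=N+O(1)$ so that the machine halts in fewer than $q^k$ steps, and let it repeat its halting configuration afterwards. Identify $Z^k$ with the steps $0,\dots,q^k-1$, written in base $q$.

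*A pairwise test.* A *snapshot* of a step lists the transition taken. For each tape it also lists the head position and a pointer. The pointer is the latest earlier step at which the head was on that cell, or $\bot$ if there is none. A snapshot has $O(k)$ bits. Let $\Gamma(y,y',\alpha,\alpha')$ be true when $\alpha,\alpha'$ are well-formed snapshots and all of the following hold.

1. If $y=y'$, then $\alpha=\alpha'$.
2. If $y=0$, then $\alpha$ has the initial state and head positions. If $y=q^k-1$, its state is accepting.
3. If $y'=y+1$, then the state and head positions of $\alpha'$ are those produced by $\alpha$.
4. On each tape, if $y'<y$ and the two head positions agree, then the pointer of $\alpha$ is a step that is at least $y'$.
5. On each tape, if the pointer of $\alpha$ is $y'$, then $y'<y$, the two head positions agree, and $\alpha$ reads the symbol that $\alpha'$ writes. If the pointer is $\bot$, then $\alpha$ reads the initial content of its cell.

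The machine accepts if and only if there are functions $f,f'$ with $\Gamma(y,y',f(y),f'(y'))$ true for all $y,y'$. The snapshots of an accepting run pass the test. Conversely, condition 1 forces $f=f'$, and conditions 4 and 5 force every pointer to be correct. Induction on $y$, using conditions 2, 3 and 5, then shows that $f$ describes an accepting run.

The test consists of a constant number of comparisons and increments of $O(k)$-bit numbers, and lookups in the input. It therefore has a Boolean circuit of size $O(k)$. With one variable per gate, it becomes a conjunction of $O(k)$ clauses in the bits of $y,y',\alpha,\alpha'$ and the gate values.

*The Dec-POMDP.* Let $i=\lfloor n/2\rfloor$, $\gamma=1$ and $U=\{0,1\}^{\lceil\log_2k\rceil}$. Through its actions, a player can spell out a snapshot, or all gate values, in $g=O(k/\log k)$ stages. Play has five consecutive phases, starting at stage 1.

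1. For $\lceil k/(n-i)\rceil$ stages, players $i+1,\dots,n$ observe the digits of a uniform $y$.
2. For $g$ stages, player $n$ spells out $\alpha$.
3. For $\lceil k/i\rceil$ stages, players $1,\dots,i$ observe the digits of an independent uniform $y'$.
4. For $g$ stages, player $i$ spells out $\alpha'$.
5. For $g$ stages, player $n$ spells out the gate values.

All other observations equal a fixed letter, and all other actions are ignored. The hidden state holds the stage, one clause drawn uniformly at the start, and a flag. The flag is set as soon as an observation or action makes a literal of that clause true. One final stage pays $1$ if the flag is set, and there are no other rewards. This model has $O(k^2)$ states and $O(k)$ actions per player, and it is built in polynomial time.

By Lemma 1.1, $\alpha$ is a function of $y$ alone, $\alpha'$ is a function of $y'$ alone, and the gate values are functions of $(y,y')$. Under HIS, all such functions can be played. The clause is independent of $(y,y')$. So the optimal value is $1$ exactly when some choice of these functions satisfies every clause for every $(y,y')$, that is, exactly when the machine accepts.

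Finally, $T=kn/(i(n-i))+o(k)$, so Lemma 3.1 gives $w\le(1+o(1))N$. For large $N$, the assumed algorithm decides acceptance in time at most $2^{q^{(1-\epsilon/2)N}}$. ∎
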